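# Tracking the False Discovery Proportion after Factor Adjustment: A Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan and Du (2019) found that the estimated and the true false discovery proportion (FDP) in factor-adjusted testing can lie on a line of negative slope. This article asks whether a better estimator could follow the true FDP. We consider $N$ Gaussian oracle factor-adjusted statistics, at most $s$ nonzero intercepts with $s\to\infty$ and $s=o(N^{2/3})$, and a $p$-value threshold $t$ with $Nt\asymp s$. For independent idiosyncratic errors, and over a class of weakly correlated ones, the minimax mean squared error for the realized number of false discoveries, divided by $Nt$, converges to
$$\frac2\pi\arctan\Big(\frac2\pi\operatorname{arccosh}\sqrt{\kappa\vee1}\Big),\qquad\text{where}\quad \kappa^2=\lim\frac{8\pi^2(\log s)^3}{9\log N\,(\log\log N)^2}.$$
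Hence the fluctuation of this number can be recovered completely if and only if $\kappa\le1$, and Storey's estimator is asymptotically minimax if and only if $\kappa=\infty$. In the latter case, with independent errors, the negative dependence cannot be removed. For any FDP estimator with mean squared error uniformly $O(1/s)$, changing $o(s)$ intercepts of any configuration makes its covariance with the FDP as negative as Storey's, to first order.

**Key Words:** Factor Model; False Discovery Proportion; Minimax Risk; Multiple Testing; Phase Transition

## 1 Introduction

An investor who screens thousands of mutual funds ends up with one list, and pays for the lucky funds on that list. What matters to this investor is the false discovery proportion (FDP) of the list, more than its expectation, the false discovery rate (FDR; Benjamini and Hochberg, 1995; Barras et al., 2010). Latent risk factors can drive the two far apart. The factor-adjusted multiple testing (FAT) procedure of Lan and Du (2019) removes these factors by principal components and then applies the estimator of Storey et al. (2004). Their theory compares the result with the FDP of an oracle that knows the factors.

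Their Figure 1 shows a feature that consistency does not capture. With strong signals, the estimated and true FDP lie on a line of negative slope. Indeed, if all $N_1$ nonzero intercepts are among the $R$ discoveries made at threshold $t$, then the FDP is $1-N_1/R$, while its estimate is about $Nt/R$. The list looks best when it is worst. Lan and Du point out that the line shortens as $N$ grows. We ask whether any estimator can change its direction.

There is a reason for hope. Let $z$ be the critical value. A false discovery typically exceeds $z$ by only $O(1/z)$, and a non-null statistic falls in so narrow a window with probability $O(1/z)$. Most individual discoveries can therefore be classified correctly as true or false. Following the FDP, however, requires a count with error $o(s^{1/2})$ when there are $s$ signals and $Nt\asymp s$. The plain window count can have bias of order $s/z$, which is too large unless $s\ll\log N$.

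We determine how far this idea can be taken for Gaussian oracle statistics with $Nt\asymp s$ and $1\ll s\ll N^{2/3}$. A filtered count recovers the whole fluctuation up to the boundary
$$\log s\sim\Big\{\frac{9}{8\pi^2}\log N\,(\log\log N)^2\Big\}^{1/3}.$$
Beyond the boundary no estimator does, and we find the exact fraction of the variance that is lost. Far beyond it, for example when $s$ is a power of $N$, all of it is lost. In that range, and for independent errors, we obtain two further results. Every rate-optimal estimator shares the negative covariance somewhere near each configuration. Also, the nominal level is itself a locally minimax estimate of the FDP at the data-driven threshold.

Section 2 gives the model, the estimator and the related work. Section 3 states the results, Section 4 evaluates the limiting constant, and Section 5 concludes. All proofs are in the Supplementary Material at the end. We write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, and $\tilde f(\omega)=\int f(y)e^{-\mathrm i\omega y}dy$. The symbol $\|\cdot\|$ is the $L^2(\mathbb R)$, Euclidean or operator norm, and $c,C$ are positive constants that may change from line to line.

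## 2 Methodology

### 2.1 Notations and assumptions

The excess return of fund $i\le N$ in period $j\le T$ is
$$Y_{ij}=\mu_i+\beta_i^\top X_j+\gamma_i^\top Z_j+\eta_{ij}.\tag{2.1}$$
The observed factors $X_j\in\mathbb R^p$ are treated as fixed. The latent factors $Z_j\in\mathbb R^r$ are i.i.d. with mean zero and identity covariance. Independently of them, the vectors $(\eta_{1j},\dots,\eta_{Nj})^\top$ are i.i.d. $N(0,\Sigma_\eta)$, with variances $\sigma_i^2$ and correlation matrix $\Sigma$.

Stack the periods into $\mathbb Y_i$, $\eta_i$, $\mathbb X$ and $\mathbf Z$, and assume that $(\mathbf 1,\mathbb X)$ has full column rank. Let $\mathcal Q$ project off the columns of $\mathbb X$, and put $\mathbf a=\mathcal Q\mathbf 1/\|\mathcal Q\mathbf 1\|$. The oracle statistics of Lan and Du are
$$T_i^o=\mathbf a^\top(\mathbb Y_i-\mathbf Z\gamma_i)/\sigma_i,\qquad \mathbf T=(T_i^o)_{i\le N}\sim N(\theta,\Sigma),\qquad \theta_i=\|\mathcal Q\mathbf 1\|\mu_i/\sigma_i .$$
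Let $N_0$ and $N_1$ count the zero and nonzero $\theta_i$, and let $\Theta_s=\{\theta:N_1\le s\}$. For a threshold $t=t_N$, define
$$2\Phi(-z)=t,\qquad m=Nt,\qquad L=\log z,\qquad I(x)=1\{|x|\ge z\}.$$
The numbers of false, true and all discoveries are $V=\sum_{\theta_i=0}I(T_i^o)$, $S=\sum_{\theta_i\ne0}I(T_i^o)$ and $R=V+S$. We write $V(u)$, $R(u)$ and so on at other thresholds $u$. The target $\mathrm{FDP}=V/(R\vee1)$ is the one in Theorem 1 and Figure 1 of Lan and Du. For fixed $\lambda\in[0,1)$, Storey's method estimates $V$ by $\hat\pi_0m$:
$$\hat\pi_0=\frac{N-R(\lambda)}{N(1-\lambda)},\qquad \widehat{\mathrm{FDR}}_\lambda(u)=\frac{N\hat\pi_0u}{R(u)\vee1}.$$

An *estimator* is a possibly randomized function of $\mathbf T$. Lower bounds for this class also apply to methods that use the raw returns and know $\mathbf Z$, the $\gamma_i$ and $\Sigma_\eta$. To see this, take the unknown coefficients to be $\beta_i=-\mu_i(\mathbb X^\top\mathbb X)^{-1}\mathbb X^\top\mathbf 1$. Then
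$$\mathbb Y_i=\sigma_iT_i^o\mathbf a+\mathbf Z\gamma_i+(\mathbf I-\mathbf a\mathbf a^\top)\eta_i,$$
so the data consist of $\mathbf T$ and independent variables whose law is free of $\theta$.

We use the following conditions as $N\to\infty$.

- **(C1)** $s\to\infty$, $s=o(N^{2/3})$, and $m/s$ is bounded away from zero and infinity.
- **(C2)** The limit $\kappa=\lim\dfrac{2\pi(\log s)^{3/2}}{3z\log z}$ exists in $[0,\infty]$.
- **(C3)** $\Sigma$ belongs to the class $\mathcal C$ of correlation matrices with $\|\Sigma\|\le K$ and $\max_{i\ne j}|\Sigma_{ij}|\le\bar\rho$, for fixed $K\ge1$ and $\bar\rho\in[0,1)$.

The scaling $m\asymp s$ is that of FDR control at a fixed level with about $s$ detectable signals. Intercepts arbitrarily close to zero can shift $EV$ by $st$ without being detectable, and $s=o(N^{2/3})$ says exactly that $st=o(m^{1/2})$. Since $z^2\sim2\log(N/s)$, the $\kappa$ in (C2) equals the one in the abstract. Condition (C3) includes independence and is stronger than the weak dependence condition of Lan and Du.

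### 2.2 A filtered count of the false discoveries

We seek a weight function that resembles $I$ where the nulls fall, but whose convolution with $\phi$ is uniformly tiny. Signals then contribute almost no bias, wherever they are.

In the variable $y=z(|x|-z)$, the nulls near the threshold have intensity about $me^{-y}$. The function to be approximated in $L^2$ is therefore $F_0(y)=e^{-y/2}1\{y>0\}$, whose transform is $(1/2+\mathrm i\omega)^{-1}$. For $k\in[0,\infty]$ put
$$\omega_k=\frac1\pi\operatorname{arccosh}\sqrt{k\vee1},\qquad \rho(k)=\frac1{2\pi}\int_{|\omega|<\omega_k}|\tilde F_0|^2d\omega=\frac2\pi\arctan(2\omega_k).\tag{2.2}$$

Given $\Omega,\ell>0$, let $q(\omega)=(\Omega^2-z^2\omega^2)_+/2$ and
$$H(w)=\exp\Big\{\ell\big(\tfrac12-w\big)-\int q(\nu)\cot\pi(w-\mathrm i\nu)\,d\nu\Big\},\qquad 0<\operatorname{Re}w<1.$$
For a sign $\varsigma=\pm1$ and a real $F\in L^2$, define $g$ by $\tilde g(\omega)=H(\frac12+\mathrm i\omega)^{-\varsigma}\tilde F(\omega)$. Then define $f$ by its Laplace transform,
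$$\int f(y)e^{-wy}dy=H(w)^{\varsigma}\int_{-\infty}^0e^{(1/2-w)y}g(y)\,dy,\qquad 0<\operatorname{Re}w<\tfrac12.\tag{2.3}$$

For the estimator, suppose that $\kappa<\infty$ and take
$$\varsigma=1,\qquad\Omega=1+\sqrt{\log m},\qquad\ell=L-\sqrt L,\qquad\tilde F=\chi\tilde F_0.$$
Here $\chi$ is an even smooth cutoff with values in $[0,1]$ and compact support in $\{|\omega|>\omega_\kappa\}$. Let $\psi$ be the convolution of $u\mapsto f(zu)1\{u\ge-1\}$ with the symmetric triangular density on $[0,z^{-2}]$. Set $\Psi(x)=\psi(|x|-z)$. The *filtered count* is
$$\hat V=m+\sum_{i=1}^N\Big\{\Psi(T_i^o)-\int\Psi\phi\Big\}.\tag{2.4}$$
It does not use $N_1$ or $\Sigma$.

### 2.3 Connections with and differences from existing methods

*(1.) Relation to Efron (2007), Fan et al. (2012) and Lan and Du (2019)*

Efron (2007) noticed that under correlation the usual estimate can move against the FDP, and Schwartzman and Lin (2011) studied its distribution. Genovese and Wasserman (2004) gave limit laws under a fixed mixture model. These results concern particular estimators, as does the observation of Lan and Du.

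Fan et al. (2012) and Fan and Han (2017) follow the FDP by estimating the part of its variation caused by common factors. Sun (2026) reports a correlation of 0.96 for a related plug-in method on strongly dependent data. We study the variation that remains once the factors are gone. To our knowledge, neither its exact minimax risk nor a covariance bound covering all rate-optimal estimators was known. The sharp results of Abraham et al. (2024) concern the errors of the tests themselves, which is a different problem.

*(2.) Relation to Zhang (2005) and Polyanskiy and Wu (2019)*

The closest theory is that of Zhang (2005) on estimating sums of unobservable random variables. For a fixed mixture and regular estimators, it shows that suitable unbiased estimators are efficient. This would suggest that $m$ cannot be improved. Our mixture changes with $N$ and our estimators need not be regular. The suggestion turns out to be right only when $\kappa=\infty$.

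Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) combine linear estimators, dual priors and complex analysis to obtain minimax rates. We follow that general plan, but need matching constants. Our function $H$ is a strip version of the classical minimum-phase filter (Bode, 1945), and the lower bound adapts the van Trees argument (Gill and Levit, 1995).

## 3 Theoretical Framework

We first show that one construction serves for both the estimator and the least favorable prior. We then derive the minimax risk and its consequences for the FDP.

### 3.1 The recoverable and the hidden fluctuation

*Stage I: A filter for each side of the critical frequency*

**Proposition 1.** *Suppose that $\ell\to\infty$, $\Omega/z\to0$ and $2\pi\Omega^3/(3z\ell)\to k<\infty$. Let $F$ be a fixed real function whose transform is smooth and compactly supported, in $\{|\omega|>\omega_k\}$ if $\varsigma=1$ and in $\{|\omega|<\omega_k\}$ if $\varsigma=-1$. Then (2.3) defines a real function $f$, and*
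$$\|e^{-y/2}f-F\|\to0,\qquad \int|\tilde f|^2e^{2\varsigma q}d\omega\le2\pi e^{\varsigma\ell}\|F\|^2.\tag{3.1}$$

With $\varsigma=1$, this lets us measure the null fluctuation at frequencies above $\omega_k$. With $\varsigma=-1$, it lets signals imitate the null fluctuation at the remaining frequencies.

*Stage II: Hiding the remaining frequencies*

Define $\Lambda_0=m^{-1/2}(V-E_\theta V)$ and $\Lambda_1=m^{-1/2}(S-E_\theta S)$. Let $\mathcal N(\theta^0)$ be the set of vectors that differ from $\theta^0$ in at most $s/L=o(s)$ coordinates.

**Proposition 2.** *Assume (C1), (C2), $\kappa>1$ and $\Sigma=\mathbf I$. For any sequence $\theta^0\in\Theta_s$ and any $\epsilon>0$, there are priors $\Pi$ on $\theta$ with $EN_1^4=O(s^4)$ such that, for large $N$, $\Pi\{\theta\notin\mathcal N(\theta^0)\}\le2^{-\sqrt s}$ and*
$$E\{E(\Lambda_0\mid\mathbf T)^2\}\le1-\rho(\kappa)+\epsilon,\qquad E\{E(\Lambda_1\mid\mathbf T)^2\}\le\epsilon.\tag{3.2}$$
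*The expectations refer to the joint law of $(\theta,\mathbf T)$. If $\theta^0=0$, all nonzero $|\theta_i|$ lie in $[z/2,3z/2]$.*

### 3.2 Minimax risk and negative dependence

**Theorem 1.** *Under (C1) and (C2),*
$$\inf_{\check V}\ \sup_{\theta\in\Theta_s,\ \Sigma\in\mathcal C}\frac{E(\check V-V)^2}{m}\ \longrightarrow\ \rho(\kappa)=\frac2\pi\arctan\Big(\frac2\pi\operatorname{arccosh}\sqrt{\kappa\vee1}\Big),$$
*where the infimum is over all estimators and $\rho(\infty)=1$. The limit is unchanged if $\Sigma=\mathbf I$ is known, and also if, in addition, the nonzero $|\theta_i|$ are known to lie in $[z/2,3z/2]$. For $\kappa<\infty$ it is attained by (2.4) with a suitable sequence of cutoffs. For every $\kappa$, Storey's estimator satisfies $E(\hat\pi_0m-V)^2/m\to1$ uniformly.*

Thus $\rho(\kappa)$ is the fraction of the variance of $V$ that no method can explain in the worst case. The obstruction does not come from tiny intercepts, since it persists when all of them are comparable to the critical value.

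We now turn to the slope. Let $M_j(\theta)=\sum_{\theta_i\ne0}\{P_\theta(|T_i^o|\ge z)\}^j$ for $j=1,2$, so that $M_1=E_\theta S$.

**Theorem 2.** *Assume (C1), (C2) and $\Sigma=\mathbf I$. Let $\theta^0\in\Theta_s$ be any sequence, and put $M_j=M_j(\theta^0)$.*

*(i) Uniformly over $\theta\in\mathcal N(\theta^0)$,*
$$\operatorname{cov}_\theta\{\widehat{\mathrm{FDR}}_\lambda(t),\mathrm{FDP}\}=-\frac{m^2M_2}{(m+M_1)^4}+o(m^{-1}).$$

*(ii) Suppose that $\kappa\le1$. Let $\widehat{\mathrm{FDP}}$ be $\hat V/(R\vee1)$ truncated to $[0,1]$, with $\hat V$ as in Theorem 1. Then $\sup_{\Theta_s}E_\theta(\widehat{\mathrm{FDP}}-\mathrm{FDP})^2=o(m^{-1})$. If $\liminf M_1/s>0$, the correlation of $\widehat{\mathrm{FDP}}$ with $\mathrm{FDP}$ and its regression slope on $\mathrm{FDP}$ both tend to one at $\theta^0$.*

*(iii) Suppose that $\kappa=\infty$. Let $\widehat{\mathrm{FDP}}$ be any $[0,1]$-valued estimator whose mean squared error is $O(m^{-1})$ uniformly over $\mathcal N(\theta^0)$. Then*
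$$\inf_{\theta\in\mathcal N(\theta^0)}\operatorname{cov}_\theta(\widehat{\mathrm{FDP}},\mathrm{FDP})\le-\frac{m^2M_2}{(m+M_1)^4}+o(m^{-1}).$$

Since $M_2\ge M_1^2/s$, the leading term has exact order $m^{-1}$ whenever $\liminf M_1/s>0$. Both variances are $O(m^{-1})$, so (i) and (iii) then give correlations below a negative constant. The negative slope is therefore not confined to strong signals. When $\kappa=\infty$ it is not a defect of Storey's estimator either, and (iii) holds even for an estimator that is told $\theta^0$.

The FAT procedure uses the threshold $\hat t=\sup\{u\in[0,1]:\widehat{\mathrm{FDR}}_\lambda(u)\le\alpha\}$. In the next result, $t$ is its population counterpart.

**Theorem 3.** *Assume (C1), $\kappa=\infty$ and $\Sigma=\mathbf I$. Let $\theta^0\in\Theta_s$ satisfy $m/\{m+M_1(\theta^0)\}\to\alpha\in(0,1)$. Then*
$$\inf_{\widehat{\mathrm{FDP}}}\ \sup_{\theta\in\mathcal N(\theta^0)}m\,E_\theta\{\widehat{\mathrm{FDP}}-\mathrm{FDP}(\hat t)\}^2\to\alpha^2,$$
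*and the constant estimator $\alpha$ attains this limit.*

### 3.3 Estimated factors

When $\kappa=\infty$, the estimate $m$ attains the limit in Theorem 1 without any data. When $\kappa<\infty$, the filtered count needs feasible statistics. Let $\mathcal E$ have rows $\mathcal E_i^\top=(\mathcal Q\mathbb Y_i)^\top$, and let $\hat P$ project onto the leading $r$ eigenvectors of $\mathcal E^\top\mathcal E$. The FAT statistics are
$$\hat T_i=\sqrt T\,\mathbf a^\top(\mathbf I-\hat P)\mathcal E_i\big/\|(\mathbf I-\hat P)\mathcal E_i\|.$$
Write $\Gamma=(\gamma_1,\dots,\gamma_N)^\top$ and add one condition.

- **(C4)** $N^{c}\le T\le N^{1-c}$ for some $c>0$, and $\|\theta\|\le T^{1/8}$. The dimensions $p,r$ and the law of $Z_j$ are fixed, and $r$ is known. The $\sigma_i$, $\sigma_i^{-1}$ and $\|\gamma_i\|$ are uniformly bounded, and $\Gamma^\top\Gamma/N$ has a positive definite limit.

As $s=N^{o(1)}$ when $\kappa<\infty$, the bound on $\theta$ allows signals much larger than $z$.

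**Proposition 3.** *Assume (C1)–(C4), $\theta\in\Theta_s$ and $\kappa<\infty$. Replacing $T_i^o$ by $\hat T_i$ changes (2.4) by $o_p(1)$. With probability tending to one, it leaves the set of discoveries at threshold $t$ unchanged.*

For $\kappa\le1$, the feasible count therefore estimates the number of false discoveries made by the FAT statistics with error $o_p(m^{1/2})$.

## 4 Numerical Illustration

The table evaluates the limit (2.2). It is not a simulation.

| $\kappa$ | $\le1$ | 1.1 | 2 | 5 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho(\kappa)$ | 0 | 0.12 | 0.33 | 0.47 | 0.55 | 0.69 | 1 |

The loss starts abruptly, like $4\pi^{-2}\sqrt{\kappa-1}$, and saturates slowly, with $1-\rho(\kappa)\sim2/\log\kappa$. The large parameter in the proofs is $L\sim\frac12\log\log N$. We therefore make no claim that these limits are numerically accurate for a few thousand funds.

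## 5 Concluding Remark

For sparse Gaussian oracle statistics, the single number $\kappa$ decides how much of the realized error can be seen in the data. The 45-degree line is attainable when $\kappa\le1$. Under polynomial sparsity within (C1), the estimator used in FAT is already asymptotically minimax, negative slope included.

Two problems remain open. One is the minimum signal strength that restores tracking when $s$ is a power of $N$. The other is residual correlation too strong for (C3), which can add a further component to the FDP.

## Supplementary Material

Averaging over the randomization cannot increase a squared error and preserves covariances with functions of $\mathbf T$. We thus consider nonrandomized estimators. We often use $t\sim2\phi(z)/z$ and $st=o(m^{1/2})$.

### A. Two lemmas

**Lemma 1.** *Let $\zeta\sim N(0,\Sigma)$ with $\Sigma\in\mathcal C$.*

*(a) For $h_i\in L^2(\phi)$, $\operatorname{var}\sum h_i(\zeta_i)\le K\sum\operatorname{var}h_i(\zeta_i)$.*

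*(b) If $h=h_N$ vanishes on $|x|<z-1$ and $\int h^2\phi=O(t)$, then $\operatorname{var}\sum_{i\in J}h(\zeta_i)=|J|\int h^2\phi+o(m)$, uniformly in $J$ and $\Sigma$.*

*Proof.* By Mehler's formula the variance is $\sum_{j\ge1}c_j^\top\Sigma^{\circ j}c_j$. Here $c_j$ collects the $j$th orthonormal Hermite coefficients and $\Sigma^{\circ j}$ is the entrywise power. The Schur product theorem gives $(K\mathbf I-\Sigma)\circ\Sigma^{\circ(j-1)}\succeq0$, so $\|\Sigma^{\circ j}\|\le K$. This proves (a).

In (b), Cauchy–Schwarz on $\{|x|\ge z-1\}$ shows that each fixed squared Hermite coefficient of $h$, including the zeroth, is $o(t)$. For $j\ge2$,
$$\|\Sigma^{\circ j}-\mathbf I\|\le\max_i\sum_{l\ne i}|\Sigma_{il}|^j\le K^2\bar\rho^{\,j-2}.$$
Split the series at a fixed $j_0$, let $N\to\infty$, and then let $j_0\to\infty$. ∎

**Lemma 2.** *Let $\xi$ have density $\varpi(\xi)=L^{-1}\cos^2\{\pi\xi/(2L)\}$ on $[-L,L]$. Given $\xi$, let the pairs $(\theta_i,T_i^o)$ be independent, and let $T_i^o$ have a positive density $p_{i,\xi}$ that is affine in $\xi$. Suppose that $U_i=U_i(\xi,\theta_i,T_i^o)$ is square integrable and $E(U_i\mid\xi,T_i^o)=\partial_\xi\log p_{i,\xi}(T_i^o)$. Then $U=\varpi'(\xi)/\varpi(\xi)+\sum U_i$ satisfies*
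$$E(U\mid\mathbf T)=0,\qquad EU^2=\pi^2/L^2+\textstyle\sum EU_i^2.$$

*Proof.* We have $E(U\mid\xi,\mathbf T)=\partial_\xi\log(\varpi\prod p_{i,\xi})$. Its posterior mean is zero because $\varpi(\pm L)=0$. Given $\xi$, the $U_i$ are independent and centered. Finally, $\int\varpi'^2/\varpi=\pi^2/L^2$. ∎

### B. Proof of Proposition 1

For $0<x\le1/2$, the kernel
$$\operatorname{Re}\cot\pi(x+\mathrm i\omega)=\frac{\sin2\pi x}{\cosh2\pi\omega-\cos2\pi x}$$
is nonnegative and has integral $1-2x$. It is an approximate identity as $x\downarrow0$. Hence, for each $N$, both $H$ and $1/H$ are bounded on $0<\operatorname{Re}w\le1/2$, and $|H(x+\mathrm i\omega)|\to e^{\ell/2-q(\omega)}$ as $x\downarrow0$. On the other edge,
$$H(\tfrac12+\mathrm i\omega)=e^{-\mathrm i\varphi(\omega)},\qquad\varphi(\omega)=\ell\omega-\int q(\nu)\tanh\pi(\omega-\nu)\,d\nu .$$
As $\varphi$ is real and odd, $g$ is real and $\|g\|=\|F\|$.

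Let $\mathcal K(w)$ be the integral on the right of (2.3). By Plancherel, $\int|\mathcal K(x+\mathrm i\omega)|^2d\omega\le2\pi\|F\|^2$ for $x\le1/2$.

We use the strip theorem of Paley and Wiener (1934). A function holomorphic in $0<\operatorname{Re}w<1/2$, with bounded $L^2$ norms on vertical lines, is the Laplace transform of some $f$ with $f,\,e^{-y/2}f\in L^2$. Apply this to $H^\varsigma\mathcal K$. The resulting $f$ is real, because $H^\varsigma\mathcal K$ commutes with complex conjugation.

The map $x\mapsto e^{-xy}f$ is continuous from $[0,1/2]$ to $L^2$. Letting $x\downarrow0$ gives $|\tilde f(\omega)|=e^{\varsigma\{\ell/2-q(\omega)\}}|\mathcal K(\mathrm i\omega)|$ almost everywhere, which proves the inequality in (3.1). Letting $x\uparrow1/2$ shows that the transform of $e^{-y/2}f$ is $e^{-\mathrm i\varsigma\varphi}$ times the transform of $g1_{y<0}$. Consequently
$$\|e^{-y/2}f-F\|=\|g1_{y>0}\|.$$

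Now $\int q=2\Omega^3/(3z)$, and the support of $q$ shrinks to zero. Thus, uniformly in $\omega$,
$$\varphi'(\omega)/\ell\to1-k\operatorname{sech}^2\pi\omega,\qquad|\varphi''(\omega)|\le C\ell .$$
By the definition of $\omega_k$, we have $\varsigma\varphi'\ge c\ell$ on the support of $\tilde F$ for large $N$. For $y\ge0$, integration by parts in $g(y)=(2\pi)^{-1}\int\tilde Fe^{\mathrm i(\varsigma\varphi+\omega y)}d\omega$ gives
$$|g(y)|\le\frac1{2\pi}\int\Big|\Big(\frac{\tilde F}{y+\varsigma\varphi'}\Big)'\Big|\,d\omega\le\frac C{y+c\ell}.$$
Hence $\|g1_{y>0}\|^2=O(1/\ell)\to0$. ∎

### C. Proof of Proposition 2

Let $J$ be the support of $\theta^0$. We put independent priors on the coordinates outside and inside $J$, each with its own variable $\xi$ from Lemma 2. Since $\kappa>1$, $s$ eventually exceeds every power of $z$.

*Step 1: a perturbation that signals can imitate.* Fix $k\in(1,\kappa)$. Let $\tilde F=\chi\tilde F_0$, where now $\chi\not\equiv0$ is an even smooth $[0,1]$-valued cutoff with compact support in $(-\omega_k,\omega_k)$. Take
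$$\ell=L+\sqrt L,\qquad\Omega^3=3kz\ell/(2\pi).$$
Then $z^{2/3}\ll\Omega^2\ll z$ and $\lim\Omega^2/\log s<1$. Fix $v\ge1$ such that $(1+2/v)\Omega^2\le\log s$ for large $N$.

Apply Proposition 1 with $\varsigma=-1$ to $F(-\cdot)$, and put $d(u)=zf(-zu)$. Then
$$d(u)=ze^{-zu/2}F_N(zu)\ \text{ with }\ \|F_N-F\|\to0,\qquad\int|\tilde d(\nu)|^2e^{-(\Omega^2-\nu^2)_+}d\nu\le2\pi e^{-\sqrt L}.\tag{C.1}$$
Split $d=d_{\rm lo}+d_{\rm hi}$ into the frequencies $|\nu|\le\Omega$ and $|\nu|>\Omega$. By (C.1),
$$\|d_{\rm hi}\|^2\le e^{-\sqrt L},\qquad\|d\|^2\le e^{\Omega^2},\qquad\int_1^\infty d^2\le Cze^{-z}.\tag{C.2}$$

Let $W(u)=e^{-u^2/\{2(v+1)\}}$ and
$$A(b)=\sqrt{\frac{v+1}{2\pi}}\int_{|\nu|\le\Omega}\tilde d(\nu)\,e^{(1+1/v)(\nu^2/2+\mathrm i\nu b)}d\nu .$$
This function is real. The Gaussian identity
$$\int e^{(1+1/v)(\nu^2/2+\mathrm i\nu b)}\phi_v(b)\phi(u-b)\,db=\phi_{v+1}(u)e^{\mathrm i\nu u}$$
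gives $(A\phi_v)*\phi=Wd_{\rm lo}$. Put $B=\sup|A|$. Cauchy–Schwarz and (C.1) give $B^2\le C\Omega e^{(1+1/v)\Omega^2}$. Therefore
$$B\le e^{o(z)},\qquad B^2L^6/s\to0.\tag{C.3}$$

Write $\bar\phi_v=\phi_v1_{[-z/2,z/2]}$, and define
$$D=\bar\phi_v*\phi,\qquad\Delta=(A\bar\phi_v)*\phi,\qquad d_0=Wd\,1_{[-z/4,\,1]}.$$
We claim that
$$L^2\int(\Delta-d_0)^2/D\to0.\tag{C.4}$$
On $|u|>z/4$ we have $d_0=0$, $|\Delta|\le BD$ and $D\le\phi_{v+1}$. That region contributes at most $2B^2e^{-z^2/\{32(v+1)\}}$ to the integral.

On $|u|\le z/4$ we have $0\le\phi_{v+1}-D\le\phi(z/4)$ and $|\Delta-Wd_{\rm lo}|\le B\phi(z/4)$. For large $N$ it follows that $D\ge\phi_{v+1}/2\ge\phi(z/4)$ and $W^2/D\le C$ there. In the same region,
$$\Delta-d_0=(\Delta-Wd_{\rm lo})-Wd_{\rm hi}+Wd1_{u>1}.$$
By (C.2), this region contributes at most $C\{zB^2\phi(z/4)+e^{-\sqrt L}+ze^{-z}\}$. Together with (C.3), this proves (C.4).

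*Step 2: the coordinates outside $J$.* Given $\xi$, draw these $n\sim N$ coordinates independently. Set $\theta_i=\pm(z+b)$ with a fair sign, where $b$ has the sub-probability density
$$G_\xi(b)=N^{-1}\{s/L^2+\xi\sqrt m\,A(b)\}\bar\phi_v(b).$$
Set $\theta_i=0$ with the remaining probability $1-\pi_\xi$, where $\pi_\xi=\int G_\xi$. By (C.3), $G_0/2\le G_\xi\le2G_0$ for $|\xi|\le L$ and large $N$. The derivative $\dot\pi=\partial_\xi\pi_\xi$ satisfies $N\dot\pi^2\le tB^2\to0$.

For a function $G$, write $G^\pm(x)=\{G(x-z)+G(-x-z)\}/2$. The density of $T_i^o$ and its derivative are
$$p_\xi=(1-\pi_\xi)\phi+(G_\xi*\phi)^\pm,\qquad\partial_\xi p_\xi=-\dot\pi\phi+\sqrt m\,\Delta^\pm/N.$$
Let $h=\sqrt m\,d_0^\pm/(N\phi)$, and set
$$U_i=\frac{h(T_i^o)-\dot\pi}{1-\pi_\xi}\ \text{ if }\theta_i=0,\qquad U_i=\frac{\sqrt m\,(\Delta-d_0)^\pm(T_i^o)}{N\,(G_\xi*\phi)^\pm(T_i^o)}\ \text{ otherwise.}$$
These variables meet the conditional mean requirement of Lemma 2. By convexity of $(a,b)\mapsto a^2/b$, the nonzero coordinates contribute at most $(2mL^2/s)\int(\Delta-d_0)^2/D$ to $\sum EU_i^2$. This is $o(1)$ by (C.4).

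The two halves of $d_0^\pm$ have disjoint supports, so
$$N\int h^2\phi=\frac{t}{2\phi(z)}\int d_0^2\,e^{zu+u^2/2}du .$$
The range $[-z/4,-1]$ contributes $O(e^{\Omega^2-z/2})=o(1)$. By (C.1), the range $[-1,1]$ contributes
$$\{1+o(1)\}\int_{|y|\le z}F_N(y)^2\,W(y/z)^2e^{y^2/(2z^2)}dy\to\|F\|^2,$$
because the weight is bounded and tends pointwise to one. Thus $EU^2\to\|F\|^2$.

The coordinates in $J$ will stay nonzero, so $\Lambda_0$ involves only the present block. Conditional independence gives $E(U\Lambda_0)=nm^{-1/2}\int h(I-t)\phi$. The term containing $t$ is at most $\sqrt m\,(\int h^2\phi)^{1/2}=O(\sqrt t)$ in absolute value. For the other term,
$$Nm^{-1/2}\int hI\phi=\int_0^zW(y/z)e^{-y/2}F_N(y)\,dy\to\langle F,F_0\rangle .$$
Since $E(U\mid\mathbf T)=0$, Cauchy–Schwarz yields
$$\liminf E\operatorname{var}(\Lambda_0\mid\mathbf T)\ge\langle F,F_0\rangle^2/\|F\|^2.$$
As $\chi$ increases to the indicator of $(-\omega_k,\omega_k)$, this ratio tends to $\rho(k)$. Choose $k$ and $\chi$ so that it exceeds $\rho(\kappa)-\epsilon$. Because $E\Lambda_0^2\le1$, the first part of (3.2) follows.

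*Step 3: the coordinates in $J$.* By symmetry assume that $\theta_i^0>0$. Let $I_i$ be $I(\theta_i^0+\cdot)$ centered under $\phi$. Centered indicators of complements of intervals form a totally bounded subset of $L^2(\phi)$.

The functions $e_\tau(x)=e^{\tau x-\tau^2/2}-1$, $0<\tau\le1$, span a dense subspace of the centered functions. Indeed, if a centered $G$ is orthogonal to all of them, the entire function $\tau\mapsto\int Ge^{\tau x}\phi$ vanishes, so $G=0$.

Given $\epsilon'>0$, there are therefore finitely many $\tau_j\in(0,1]$, independent of $N$, and uniformly bounded $c_{ij}$ such that
$$\bar I_i=\textstyle\sum_jc_{ij}e_{\tau_j}\quad\text{satisfies}\quad\int(\bar I_i-I_i)^2\phi\le\epsilon'.$$
Given a new $\xi$, independently set $\theta_i=\theta_i^0+\tau_j$ with probability $m^{-1/4}+\xi c_{ij}m^{-1/2}$. Otherwise keep $\theta_i=\theta_i^0$. These are valid probabilities for large $N$. The density of $T_i^o-\theta_i^0$ has $\xi$-derivative $m^{-1/2}\bar I_i\phi$, so Lemma 2 applies with
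$$U_i=m^{-1/2}\,\bar I_i(T_i^o-\theta_i^0)\,1\{\theta_i=\theta_i^0\}\big/\Pi(\theta_i=\theta_i^0\mid\xi).$$

Let $\Lambda_1'$ be the part of $\Lambda_1$ coming from $J$. The summands of $\sum U_i-\Lambda_1'$ are independent and centered given $\xi$, and $\Pi(\theta_i=\theta_i^0\mid\xi)\to1$ uniformly. Hence
$$E\{E(\Lambda_1'\mid\mathbf T)^2\}\le E(U-\Lambda_1')^2\le s\epsilon'/m+o(1).$$
The signals added in Step 2 give $E(\Lambda_1-\Lambda_1')^2\le2s/(L^2m)\to0$. Taking $\epsilon'$ small proves the second part of (3.2).

Finally, given both variables $\xi$, the number of changed coordinates is a sum of independent Bernoulli variables. Its mean is at most $2s/L^2+O(s^{3/4})=o(s/L)$. This gives $EN_1^4=O(s^4)$. By Chernoff's bound, the number exceeds $s/L$ with probability at most $2^{-s/L}\le2^{-\sqrt s}$ for large $N$. ∎

### D. Proof of Theorem 1

*Storey's estimator.* Lemma 1(b) and $st=o(\sqrt m)$ give $E(V-m)^2\sim m$ uniformly. Lemma 1(a) gives
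$$E(\hat\pi_0-1)^2\le C(s^2/N^2+1/N)=o(m^{-1}).\tag{D.1}$$
This proves the last assertion, and also the upper bound when $\kappa=\infty$.

*Upper bound for $\kappa<\infty$.* Here $\log m=o(z)$, and Proposition 1 applies to the choices of Section 2.2 with $k=\kappa$. Put $f_z(u)=f(zu)$. By (3.1), $\|f_z\|^2\le e^\ell/z=e^{-\sqrt L}$. Fourier inversion and Cauchy–Schwarz give
$$\|f_z*\phi\|_\infty^2\le\frac{Ce^\ell}{z}\int e^{-\max(\Omega^2,\nu^2)}d\nu\le Ce^{-\sqrt L}\,\Omega e^{-\Omega^2}=o(m^{-1}).$$
Also $\int_{-\infty}^{-1}f_z^2\le e^{-z}\|e^{-y/2}f\|^2=o(m^{-1})$. Convolution with a probability density increases neither norm, so
$$\|\psi\|^2\le e^{-\sqrt L},\qquad\|\psi*\phi\|_\infty=o(m^{-1/2}).\tag{D.2}$$

Consider next the norm of $L^2(e^{-y}dy)$. Truncation at $y=-z$ moves $f$ closer to $1_{y>0}$. Smoothing averages right shifts of size at most $1/z$. Such shifts are contractions and move $1_{y>0}$ by at most $z^{-1/2}$. Using $\phi(z+u)\le\phi(z)e^{-zu}$, we obtain
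$$N\int(\Psi-I)^2\phi\le\frac{2N\phi(z)}z\big(\|e^{-y/2}f-F_0\|+z^{-1/2}\big)^2=m\{\|F-F_0\|^2+o(1)\}.\tag{D.3}$$

Now decompose
$$\hat V-V=\sum_{\theta_i=0}\Big\{(\Psi-I)(T_i^o)-\int(\Psi-I)\phi\Big\}+\sum_{\theta_i\ne0}\Psi(T_i^o)+N_1\Big(t-\int\Psi\phi\Big).$$
By Lemma 1(b) and (D.3), the first sum has second moment at most $m\{\|F-F_0\|^2+o(1)\}$.

Since $\Psi(x)=\psi(x-z)+\psi(-x-z)$, (D.2) shows that $E\Psi(T_i^o)=o(m^{-1/2})$ and $E\Psi(T_i^o)^2=o(1)$, uniformly in $\theta_i\in\mathbb R$. By Lemma 1(a), the other two terms have second moment $o(m)$.

By (2.2), $\|F-F_0\|^2\to\rho(\kappa)$ as $\chi$ increases to the indicator of $\{|\omega|>\omega_\kappa\}$. Letting $\chi$ do so slowly enough with $N$ gives the upper bound.

*Lower bound.* Only $\kappa>1$ needs proof. Use Proposition 2 with $\theta^0=0$. We may assume that $0\le\check V\le R$. As $ER^4=O(m^4)$, the event $\theta\notin\mathcal N(0)$ contributes $O(m^22^{-\sqrt s/2})=o(1)$ to the Bayes risk.

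Moreover $V=m+\sqrt m\,\Lambda_0-N_1t$, with $E(N_1t)^2=o(m)$ and $E\Lambda_0^2\to1$. By (3.2), the Bayes risk is at least $m\{\rho(\kappa)-\epsilon-o(1)\}$. The prior uses only $\Sigma=\mathbf I$ and signal sizes in $[z/2,3z/2]$, and $\mathcal N(0)\subset\Theta_s$. Let $\epsilon\to0$. ∎

### E. Proof of Theorem 2

Let $\mathrm{FDP}^*=m/\max(R,m/2)$. Expand $\mathrm{FDP}$ and $\mathrm{FDP}^*$ to first order in $(V,S)$ about $(m,M_1(\theta))$. Both remainders are at most
$$C\{(V-m)^2+(S-M_1(\theta))^2\}/m^2.$$
This follows from Taylor's theorem if $|V-m|+|S-M_1(\theta)|\le m/2$, and from boundedness of both functions otherwise. By Bernoulli fourth moments, the remainders are $O(m^{-1})$ in $L^2$, uniformly over $\Theta_{2s}$.

On $\mathcal N(\theta^0)$ we have $M_j(\theta)=M_j+o(m)$. Put $c_0=mM_1/(m+M_1)^2$ and $c_1=m^2/(m+M_1)^2$, both in $[0,1]$. Uniformly on that set, and up to $o(1)$ in $L^2$,
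$$\sqrt m\,(\mathrm{FDP}-E_\theta\mathrm{FDP})=c_0\Lambda_0-c_1\Lambda_1,\qquad\sqrt m\,(\mathrm{FDP}^*-E_\theta\mathrm{FDP})=-c_1(\Lambda_0+\Lambda_1).\tag{E.1}$$

(i) The variables $\Lambda_0$ and $\Lambda_1$ are independent, with variances $1+o(1)$ and $(M_1-M_2)/m+o(1)$. Thus (E.1) gives the stated covariance for $\mathrm{FDP}^*$. The difference $|\widehat{\mathrm{FDR}}_\lambda(t)-\mathrm{FDP}^*|$ is at most $2|\hat\pi_0-1|$ when $R\ge m/2$, and at most $Cm$ otherwise. Since $P(R<m/2)\le e^{-cm}$, (D.1) shows that the difference is $o(m^{-1/2})$ in $L^2$.

(ii) When $R\ge m/2$, the error is at most $2|\hat V-V|/m$, and it never exceeds one. Theorem 1 now gives the risk bound. If $\liminf M_1/s>0$, then $m\operatorname{var}(\mathrm{FDP})\ge c_0^2+o(1)$ is bounded away from zero. The error is thus negligible relative to the standard deviation of the FDP, and both limits follow.

(iii) Put $\Xi=\sqrt m\,(\widehat{\mathrm{FDP}}-\mathrm{FDP}^*)$ and $\Lambda=c_0\Lambda_0-c_1\Lambda_1$. Then $\Xi$ is a function of $\mathbf T$ with $|\Xi|\le2\sqrt m$. By the assumption and (E.1), $E_\theta\Xi^2\le C_1$ on $\mathcal N(\theta^0)$ for some constant $C_1$. Uniformly on that set,
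$$m\operatorname{cov}_\theta(\widehat{\mathrm{FDP}},\mathrm{FDP})=m\operatorname{cov}_\theta(\mathrm{FDP}^*,\mathrm{FDP})+E_\theta(\Xi\Lambda)+o(1).$$
Under the prior of Proposition 2, with $\rho(\infty)=1$,
$$|E(\Xi\Lambda)|=|E\{\Xi\,E(\Lambda\mid\mathbf T)\}|\le2\sqrt{C_1\epsilon}+o(1).$$
Since $E\Lambda^2=O(1)$, the complement of $\mathcal N(\theta^0)$ contributes $O(\sqrt m\,2^{-\sqrt s/2})$ to this expectation. Hence $\inf_{\mathcal N(\theta^0)}E_\theta(\Xi\Lambda)\le2\sqrt{C_1\epsilon}+o(1)$. Let $\epsilon\to0$. ∎

### F. Proof of Theorem 3

We first show that, uniformly over $\mathcal N(\theta^0)$,
$$\sqrt m\,\{\mathrm{FDP}(\hat t)-\alpha\}-\alpha\Lambda_0\to0\quad\text{in }L^2.\tag{F.1}$$
The process $\mathcal M(u)=V(u)/(N_0u)-1$ is a reverse martingale (Storey et al., 2004), with $E\mathcal M(u)^2=(u^{-1}-1)/N_0$. For fixed $x>0$, the critical values at $xt$ and $t$ differ by $o(1)$. Therefore $ER(xt)/m\to x+(1-\alpha)/\alpha$.

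Fix $\delta\in(0,1/2)$, and $C_0\ge2$ with $2s/(C_0m)\le(1-\alpha)/4$. For fixed $\delta'>0$, the following inequalities hold together with probability $1-O(m^{-2})$:
$$|\hat\pi_0-1|\le\delta',\qquad\sup_{u\ge t/2}|\mathcal M(u)|\le\delta',\qquad\sup_{1/2\le x\le C_0}\Big|\frac{R(xt)}m-x-\frac{1-\alpha}\alpha\Big|\le\delta'.$$
They follow from fourth moments, using Doob's inequality for the second and monotonicity on a finite grid for the third.

On this event, $\alpha R(xt)/m-\hat\pi_0x=(1-\alpha)(1-x)+O(\delta')$ for $x\in[1/2,C_0]$. For $x\ge C_0$,
$$\alpha R(xt)/(xm)\le\alpha(1+\delta')+(1-\alpha)/4<\hat\pi_0$$
when $\delta'$ is small. For small enough $\delta'$ we conclude that $|\hat t/t-1|\le\delta$.

Since $R$ is nondecreasing, the definition of $\hat t$ then forces $N\hat\pi_0\hat t=\alpha R(\hat t)$. Hence
$$\mathrm{FDP}(\hat t)=\alpha\,\frac{N_0}{N\hat\pi_0}\{1+\mathcal M(\hat t)\}.$$
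By (D.1), replacing $N_0/(N\hat\pi_0)$ by one on this event costs $o(m^{-1/2})$ in $L^2$. Doob's inequality gives
$$mE\sup_{|u/t-1|\le\delta}\{\mathcal M(u)-\mathcal M(t)\}^2\le C\delta,$$
and $\sqrt m\,\mathcal M(t)=(N/N_0)\Lambda_0$. The exceptional event contributes $o(1)$ to (F.1), because $\mathrm{FDP}\le1$ and $E_\theta\Lambda_0^4=O(1)$. Letting $\delta\to0$ proves (F.1).

Since $E_\theta\Lambda_0^2\to1$, the constant $\alpha$ has normalized risk tending to $\alpha^2$. Any other estimator may be truncated to $[0,1]$. Put $\Xi=\sqrt m\,(\widehat{\mathrm{FDP}}-\alpha)/\alpha$. Under the prior of Proposition 2, $E(\Xi-\Lambda_0)^2\ge1-\epsilon-o(1)$. The complement of $\mathcal N(\theta^0)$ contributes only $O(m2^{-\sqrt s})$. Together with (F.1), this proves the lower bound. ∎

### G. Proof of Proposition 3

Write $\mathcal E_i=\mathcal Q\mathbf Z\gamma_i+n_i$, where $n_i=\sigma_i\theta_i\mathbf a+\mathcal Q\eta_i$. Let $P$ project onto the columns of $\mathcal Q\mathbf Z$, and let $\eta$ be the $N\times T$ error matrix. Second moments of Frobenius norms, together with $\|\Sigma_\eta\|=O(1)$, give
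$$\|\Gamma^\top\eta\|=O_p(\sqrt{NT}),\quad\|\eta^\top\eta-\operatorname{tr}(\Sigma_\eta)\mathbf I\|=O_p(T\sqrt N),\quad\Big\|\sum_i\sigma_i\theta_i\eta_i\Big\|=O_p(\sqrt T\|\theta\|).$$
Also $\|\mathbf Z\|=O_p(\sqrt T)$ and $\mathbf Z^\top\mathcal Q\mathbf Z/T\to_p\mathbf I_r$. Expanding $\mathcal E^\top\mathcal E$ and using $\|\theta\|\le T^{1/8}$, we get
$$\|\mathcal E^\top\mathcal E-\operatorname{tr}(\Sigma_\eta)\mathcal Q-\mathcal Q\mathbf Z\Gamma^\top\Gamma\mathbf Z^\top\mathcal Q\|=O_p(T\sqrt N).$$
With probability tending to one, the last matrix has rank $r$ and its nonzero eigenvalues are of order $NT$. On the range of $\mathcal Q$, the middle term is a multiple of the identity. The theorem of Davis and Kahan (1970) bounds the change in a spectral projection by a constant times the perturbation norm divided by the eigengap. It yields $\|\hat P-P\|=O_p(N^{-1/2})$.

Since $\max_i\|\mathcal E_i\|=O_p(\sqrt T)$, it follows that
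$$\max_i\|(\mathbf I-\hat P)\mathcal E_i-(\mathbf I-P)n_i\|=O_p(\sqrt{T/N}).$$
Next, $E\|\mathbf Z^\top\mathbf a\|^2=r$ gives $\|P\mathbf a\|=O_p(T^{-1/2})$. Gaussian tail bounds conditional on $\mathbf Z$ show that $\max_i\|Pn_i\|$ and $\max_i\big|\|\mathcal Q\eta_i\|-\sigma_i\sqrt T\big|$ are $O_p(\sqrt{\log N})$. As $\mathbf a^\top n_i=\sigma_iT_i^o$, uniformly in $i$,
$$\mathbf a^\top(\mathbf I-\hat P)\mathcal E_i=\sigma_iT_i^o+O_p\big(\sqrt{\log N/T}+\sqrt{T/N}\big),\qquad T^{-1/2}\|(\mathbf I-\hat P)\mathcal E_i\|=\sigma_i+O_p(T^{-3/8}).$$
Since $\max_i|T_i^o|=O_p(T^{1/8})$, we obtain $\max_i|\hat T_i-T_i^o|=O_p(N^{-c/4})$, with $c$ from (C4).

The derivative of the triangular density has $L^2$ norm $O(z^3)$. By (D.2), $\Psi$ is therefore Lipschitz with constant $O(z^3)$, uniformly in the cutoff. It vanishes on $|x|\le z-1$. The expected number of $i$ with $|T_i^o|\ge z-2$ is at most $s+Cme^{2z}=N^{o(1)}$. This proves the first assertion.

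The expected number of $|T_i^o|$ within $N^{-c/5}$ of $z$ is $O\{(s+mz)N^{-c/5}\}=o(1)$. This proves the second. ∎
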